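# CalFL: Exact and Minimax Optimal Performative Federated Learning from Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative federated learning, the deployed model changes the data of every client. Zheng et al. studied this problem when each client also receives samples from a fixed, arbitrary contaminating distribution. Under the Polyak–Łojasiewicz condition, they proved convergence to a neighborhood of the performative optimum, whose size is linear in the contamination fraction. We show that performativity itself can remove this neighborhood. For location families and strongly identifiable families whose parameters respond to the model, our algorithm CalFL converges exactly, for any contamination fraction below one. With $N\le n$ clients and $n$ samples per client, it reaches excess risk $O((Nn)^{-1/2})$ in $O(\log n)$ rounds. For Gaussian data this rate is optimal even without contamination, and for fixed $N$ we determine the minimax risk as a function of the strength of the response. For bounded losses with no distributional model, we show that the optimal error floor is quadratic in the contamination fraction.

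## 1 Introduction

Federated learning (FL) trains one model on data that stay with many clients. If the model sets prices or makes decisions about people, deploying it changes those data. Performative prediction (Perdomo et al., 2020) describes this feedback. Its natural target is the performative optimal (PO) point, the model with the smallest loss on the distribution that it induces.

Local data may also be corrupted, and the server cannot inspect them. Zheng et al. (2024) model this by mixing each client's distribution with a fixed, arbitrary distribution $Q_i$. Their Theorem 1 shows that the algorithm ProFL approaches a neighborhood of the PO point. The size of this neighborhood is linear in the fraction of outliers that survive filtering, and it grows with the Wasserstein distance to $Q_i$. The bound also contains a selection error that is not estimated, and it presupposes that the matrix of past model differences stays well conditioned.

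Some error floor might seem unavoidable. In Huber's (1964) model with contamination fraction $\epsilon$, even a Gaussian mean cannot be estimated with squared error below order $\epsilon^2$ (Chen et al., 2018). However, a performative learner can move the clean data while the contamination stays in place. We determine how much this helps.

### 1.1 Related Work

Izzo et al. (2021) and Miller et al. (2021) gave early methods for finding PO points. Recent methods estimate the response by deploying perturbed models (Shen and Liu, 2025; Hamaguchi et al., 2026; Du et al., 2026). They assume clean data and a single learner. Our gradient formula has the same plug-in form as that of Hamaguchi et al., with an added calibration step. Pollatos et al. (2025) treat corrupted performative reinforcement learning and reach an approximately stable policy. To our knowledge, Zheng et al. (2024) give the only earlier guarantee for the PO point under Huber contamination.

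The clean rate $n^{-1/2}$ is classical in noisy zeroth-order optimization (Polyak and Tsybakov, 1990), and Akhavan et al. (2023) cover the Polyak–Łojasiewicz (PL) case. Analyses with adversarially perturbed function values have an error floor (Lobanov et al., 2023). We borrow finite differences (Kiefer and Wolfowitz, 1952), shrinkage of query points (Flaxman et al., 2005), and growing batches (Friedlander and Schmidt, 2012).

The closest statistical idea is due to Milhaud et al. (2024). They identify the proportions of two mixtures that share an unknown component, when the other components are known. In our problem the clean components are unknown too, and may be arbitrarily close to each other. Consistency is also known for additive oblivious outliers (d'Orsi et al., 2020) and, by Fourier methods, for mean-shift outliers (Kotekal and Gao, 2024). Removing an unknown gain and offset by fitting a conic is standard in interferometry (Heydemann, 1981).

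### 1.2 Contributions

- **Exact convergence.** For responsive location families and strongly identifiable families, CalFL has no error floor, even if most samples are outliers (Corollary 1).
- **The optimal neighborhood in general.** For bounded losses, the minimax excess risk with equal weights is of order $(Nn)^{-1/2}+\bar\epsilon^{\,2}$, where $\bar\epsilon$ is the average contamination fraction. We also find the sharp dependence on unequal weights (Theorems 1 and 2).
- **The sharp transition.** For Gaussian data and fixed $N$, we determine the minimax risk jointly in the sample size, the contamination fraction, and the strength of the response, with no logarithmic gap.

## 2 System Model

### 2.1 Performative Prediction Model

The model set $\Theta\subset\mathbb R^d$ is compact and convex with diameter $\Delta$. We choose coordinates so that it contains the unit ball. Deploying $\theta$ at client $i\in\{1,\dots,N\}$ induces a distribution $D_i(\theta)$. For positive weights $\alpha_i$ summing to one, let

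$$\mathcal L_i(\theta)=\mathbb E_{Z\sim D_i(\theta)}\ell(Z;\theta),\qquad \mathcal L=\sum_i\alpha_i\mathcal L_i,\qquad \theta^{\rm PO}\in\arg\min_\Theta\mathcal L .$$

Put $S=\sum_i\alpha_i^{4/3}$ and $N_\alpha=S^{-3}$. For equal weights, $N_\alpha=N$.

### 2.2 Data Contamination Model

As in Zheng et al. (2024), a client that deploys $\theta$ observes independent samples from

$$P_i(\theta)=c_iD_i(\theta)+(1-c_i)Q_i,\qquad 1-\epsilon_i\le c_i\le 1 .$$

The clean fraction $c_i$ and the distribution $Q_i$ are unknown and do not depend on $\theta$. Nothing else is assumed about $Q_i$. The client knows only the upper bound $\epsilon_i\le\epsilon_{\max}<1$. Write $\bar\epsilon=\sum_i\alpha_i\epsilon_i$.

### 2.3 Research Objectives and Challenges

Each client may draw $n$ samples in total, at adaptively chosen models in $\Theta$. We seek $\hat\theta$ with small expected excess risk $\mathbb E[\mathcal L(\hat\theta)-\mathcal L(\theta^{\rm PO})]$. Filtering one batch at a time cannot make this vanish, because $Q_i$ may look exactly like clean data with another parameter.

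## 3 Algorithm Design

### 3.1 Motivation: Calibration by Deployment

Suppose $D_i(\theta)=p_{f_i(\theta)}$, where the family $\{p_u:u\in U\}$ is known and $f_i$ is not. Take a vector statistic $\psi$ with $\|\psi\|\le B$, and let $\mu(u)=\mathbb E_{p_u}\psi$. Then

$$y_i(x):=\mathbb E_{P_i(x)}\psi=c_i\,\mu(f_i(x))+q_i,\qquad \|q_i\|\le B\epsilon_i. \tag{1}$$

Contamination thus acts through a gain $c_i$ and an offset $q_i=(1-c_i)\mathbb E_{Q_i}\psi$, both shared by all deployments. For a location family and $\psi(z)\propto e^{\mathrm i w\cdot z}$, the points $y_i(x)$ lie on a circle with radius $c_i$ and center $q_i$. Three distinct points determine that circle.

### 3.2 Federated Estimation of the Performative Gradient

Let $\Phi(\theta,u)=\mathbb E_{p_u}\ell(Z;\theta)$. Primes on maps denote Jacobians, and $\dagger$ denotes the pseudo-inverse. If $\mu'$ is injective, (1) and the chain rule give

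$$\nabla\mathcal L_i(\theta)=\nabla_\theta\Phi(\theta,f_i(\theta))+y_i'(\theta)^\top b(c_i,f_i(\theta)),\qquad b(c,u):=c^{-1}\big(\mu'(u)^\dagger\big)^{\top}\nabla_u\Phi(\theta,u). \tag{2}$$

For $s\in[0,1]$ and $\sigma\in\{-1,0,1\}$, define $x_j^\sigma(s)=(1-s)\theta+\sigma se_j$. These points lie in $\Theta$. Let $\hat y(x)$ be the average of $\psi$ over $m$ fresh samples drawn at $x$. Let $V(h)$ be the matrix with columns

$$V(h)e_j=\frac{\hat y(x_j^{1}(h))-\hat y(x_j^{-1}(h))}{2h},\qquad j=1,\dots,d .$$

Fix $J\ge3$ probe models in $\Theta$. The constant $\lambda_1>0$ below is specified in Appendix A.3 for location families and is otherwise arbitrary.

**Algorithm 1 (local gradient of client $i$ at $\theta$, batch size $m$).**

1. Compute a pilot $\tilde V=V(m^{-1/4})$, and set $s_j=\min\{1,\lambda_1\|\tilde Ve_j\|\}$.
2. Let $X$ consist of $\theta$, the probes, and all points $x_j^\sigma(s_j)$. Compute $\hat y(x)$ for $x\in X$.
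3. Let $(\hat c,\hat q,(\hat u_x)_{x\in X})$ minimize $\max_{x\in X}\|\hat y(x)-c\mu(u_x)-q\|$ over $c\in[1-\epsilon_i,1]$, $\|q\|\le B\epsilon_i$, and $u_x\in U$.
4. With fresh samples, compute $V=V(h_i)$, where $h_i=\alpha_i^{1/3}(mS)^{-1/4}\le1$.
5. Return $g_i=\nabla_\theta\Phi(\theta,\hat u_\theta)+V^\top b(\hat c,\hat u_\theta)$.

If the loss is bounded and no family is known, the client uses the statistic $\ell(\cdot;x)$ at each point $x$, skips steps 1–3, and returns $g_i=V^\top$.

### 3.3 Walkthrough of CalFL

Algorithm 1 uses at most $K=7d+J+1$ batches. Let $L$ and $\rho$ be as in Assumption 1 below, and put $\nu=1-\rho/(6L)$.

**Algorithm 2 (CalFL).** Choose $\theta^0\in\Theta$ and $T\le n/(2K)$. For $t=0,\dots,T-1$:

1. The server broadcasts $\theta^t$.
2. Every client runs Algorithm 1 with $m_t=\lceil(1-\nu)\nu^{T-1-t}n/(2K)\rceil$ and sends $g_i$.
3. The server sets $\theta^{t+1}=\mathrm{Proj}_\Theta\big(\theta^t-\frac1{2L}\sum_i\alpha_ig_i\big)$.

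Each client uses at most $K\sum_tm_t\le n/2+KT\le n$ samples and sends one vector per round.

## 4 Performance Analysis

All proofs are in the appendix.

**Assumption 1 (smoothness and PL condition).** Each $\mathcal L_i$ has an $L$-Lipschitz gradient on $\Theta$. For some $0<\rho\le L$ and all $\theta\in\Theta$,

$$\min_{v\in\Theta-\theta}\Big\{\langle\nabla\mathcal L(\theta),v\rangle+\frac L2\|v\|^2\Big\}\le-\frac\rho L\big(\mathcal L(\theta)-\mathcal L(\theta^{\rm PO})\big). \tag{3}$$

This is the constrained form of the PL condition (Karimi et al., 2016). It allows non-convex risks and holds for $\rho$-strongly convex ones. With the minimum taken over $\mathbb R^d$, it is the usual PL inequality. Zheng et al. use unprojected updates that tacitly remain in $\Theta$. Under that convention, the usual inequality suffices for our proofs too.

We need only one of the next two assumptions. The first collects the bounds used by Zheng et al. The second permits unbounded losses.

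**Assumption 2 (bounded loss).** For all $z$ and $\theta$, we have $|\ell|\le B$, $\|\nabla_\theta\ell\|\le G$, and $\|\nabla\mathcal L_i\|\le G$. The map $\nabla_\theta\ell(z;\cdot)$ is $L$-Lipschitz.

**Assumption 3 (regular family).** We have $D_i(\theta)=p_{f_i(\theta)}$, and $U\subset\mathbb R^k$ is compact and convex. The Jacobian $f_i'$ is bounded by $F$ and is $M$-Lipschitz. The maps $\Phi$ and $\mu$ have Lipschitz derivatives. For some $\lambda>0$ and all $u,\tilde u\in U$, $v\in\mathbb R^k$,

$$\|\mu(u)-\mu(\tilde u)\|\ge\lambda\|u-\tilde u\|,\qquad\|\mu'(u)v\|\ge\lambda\|v\|. \tag{4}$$

A suitable $\psi$ exists in each of the following settings.

*Contribution dynamics.* Only the group proportions $u$ change. Take $\psi$ to be the vector of group indicators.

*Location families.* Here $p_u$ is the law of $u+\xi$, where $\xi\in\mathbb R^k$ has any known law, with characteristic function $\chi$. This includes Gaussians and shifted Gaussian mixtures. Choose $4k-3$ frequencies $w$, any $k$ of which are linearly independent. Scale them so that $\|w\|\le1$, $|\chi(w)|\ge1/2$, and $|w\cdot u|\le\pi/4$ on $U$. Identifying $\mathbb C$ with $\mathbb R^2$, set

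$$\psi_w(z)=e^{\mathrm iw\cdot z}/\chi(w),\qquad\text{so that}\qquad\mu_w(u)=e^{\mathrm iw\cdot u}.$$

By compactness, there is $\lambda_0>0$ such that every set $W$ of $k$ of the frequencies satisfies

$$\max_{w\in W}|w\cdot v|\ge\lambda_0\|v\|\quad\text{for all }v. \tag{5}$$

Hence (4) holds with $\lambda=2\lambda_0/\pi$.

*Strongly identifiable families.* Here $u\mapsto p_u$ is a $C^2$ map from a neighborhood of $U$ into $L^1$. At any four distinct parameters, the densities and their first partial derivatives in $u$ are linearly independent. This is a first-order identifiability condition from mixture theory (Ho and Nguyen, 2016). Comparing tails verifies it for Poisson laws, exponential laws, and univariate Gaussians with varying mean and variance. Lemma 5 constructs $\psi$.

We measure the *responsiveness* of client $i$ by

$$\kappa_i=\max_{\text{probes }x_1,x_2,x_3}\ \min_{j\ne l}\|f_i(x_j)-f_i(x_l)\|.$$

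If $f_i$ is nonconstant, it takes three distinct values, so every sufficiently fine net of probes gives $\kappa_i>0$. For nonconstant affine $f_i$, the probes $0,\pm e_1,\dots,\pm e_d$ suffice. With $1/0=\infty$, define

$$\Lambda(m,\epsilon,\kappa)=\min\Big\{\epsilon^2,\frac1{m\kappa^2}\Big\}+\min\Big\{\frac{\epsilon^{3/2}}{m^{1/4}},\frac1{m\kappa^3}\Big\}.$$

We treat four cases.

| Case | Hypothesis | $r_i(m)^2$ |
|---|---|---|
| (a) | Assumption 2 | $\epsilon_i^2$ |
| (b) | Assumption 3 | $1/m+\epsilon_i^2$ |
| (c) | Assumption 3, location family | $1/m+\Lambda(m,\epsilon_i,\kappa_i)$ |
| (d) | Assumption 3, strongly identifiable family, all $\kappa_i\ge\kappa>0$ | $1/m$ |

Constants $C$ may depend on $d$, $J$, $\Delta$, $\epsilon_{\max}$, the loss, the family, and the constants in the assumptions. They never depend on $N,n,m,T,\alpha_i,\epsilon_i$, or $Q_i$. In case (d), $C$ and $\psi$ depend on $\kappa$. In case (c), neither $C$ nor the algorithm depends on the $\kappa_i$.

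### 4.1 Error of the performative gradient

**Lemma 1 (stability of a circle).** For $l=0,1,2,3$, let $y_l=ce^{\mathrm i\phi_l}+q$ and $\tilde y_l=\tilde ce^{\mathrm i\tilde\phi_l}+\tilde q$, with $c,\tilde c\in[1-\epsilon_{\max},1]$ and all phases in $[-\pi/4,\pi/4]$. Suppose $|y_l-\tilde y_l|\le\delta$ for all $l$, and $\phi_1,\phi_2,\phi_3$ are pairwise at least $s>0$ apart. Then

$$\max_{0\le l\le3}|\phi_l-\tilde\phi_l|\le C\delta/s,\qquad|c-\tilde c|\le C\delta/s^2 .$$

**Lemma 2 (calibration error).** In cases (b)–(d), for every $\theta\in\Theta$,

$$\mathbb E\Big[\big(\|\hat u_\theta-f_i(\theta)\|+\|f_i'(\theta)\|\,|\hat c-c_i|\big)^2\Big]\le Cr_i(m)^2 .$$

The error in $\hat c$ matters only where $f_i'$ is large. At such points, the local triples in step 2 are well separated and determine $c_i$ accurately.

**Lemma 3 (gradient error).** In all four cases, for every $\theta\in\Theta$,

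$$\mathbb E\Big\|\sum_i\alpha_ig_i-\nabla\mathcal L(\theta)\Big\|^2\le C\,\mathcal E(m),\qquad\mathcal E(m):=\frac1{\sqrt{N_\alpha m}}+\Big(\sum_i\alpha_ir_i(m)\Big)^2 .$$

**Lemma 4 (one-step descent).** Under Assumption 1, for any $g$, the point $\theta^+=\mathrm{Proj}_\Theta(\theta-g/(2L))$ satisfies

$$\mathcal L(\theta^+)-\mathcal L(\theta^{\rm PO})\le\Big(1-\frac\rho{3L}\Big)\big(\mathcal L(\theta)-\mathcal L(\theta^{\rm PO})\big)+\frac1L\|g-\nabla\mathcal L(\theta)\|^2 .$$

### 4.2 Convergence analysis

**Theorem 1 (convergence of CalFL).** Under Assumption 1, in each of the cases (a)–(d) and for all $Q_1,\dots,Q_N$,

$$\mathbb E\big[\mathcal L(\theta^T)-\mathcal L(\theta^{\rm PO})\big]\le\Big(1-\frac\rho{3L}\Big)^T\big(\mathcal L(\theta^0)-\mathcal L(\theta^{\rm PO})\big)+\frac C{\sqrt{N_\alpha n}}+C\Big(\sum_i\alpha_ir_i(n)\Big)^2 .$$

*Discussion of Theorem 1.* The bound has no Wasserstein term, selection error, drift term, or condition on past iterates. In cases (a) and (b), the floor is $O(\bar\epsilon^{\,2})$, where $\bar\epsilon$ refers to the raw data. Case (a) is an elementary finite-difference bound, which we include because it is optimal. The main content is in cases (c) and (d). Since $\Lambda(n,\epsilon,\kappa)\le(\kappa^{-2}+\kappa^{-3})/n$, they give the following.

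**Corollary 1 (exact convergence).** In case (c) or (d), suppose all $\kappa_i\ge\kappa>0$. Let $T=\lceil(3L/\rho)\log(Nn)\rceil\le n/(2K)$. Then, for any $\epsilon_{\max}<1$,

$$\mathbb E\big[\mathcal L(\theta^T)-\mathcal L(\theta^{\rm PO})\big]\le \frac C{\sqrt{N_\alpha n}}+\frac{C_\kappa}n .$$

For equal weights and $N\le n$, this is $O((Nn)^{-1/2})$.

For the lower bounds, take $\Theta=[-1,1]$, probes $\frac12,\frac34,1$, and $\ell(z;\theta)=\theta^2/2-(1+\theta)z$. Let $\mathcal F$ be the set of $C^2$ functions with $|f|,|f'|,|f''|\le1/8$. We use two models.

- In the *two-group model*, the sample space is $\{\pm\frac12\}$ and $D_i(\theta)$ has mean $f_i(\theta)$. This falls under case (a).
- In the *Gaussian model*, $D_i(\theta)=\mathcal N(f_i(\theta),1)$. This falls under case (c).

For $f_i\in\mathcal F$, both satisfy Assumption 1 with $\rho=1/2$ and $L=3/2$. Let $\mathfrak M$ be the minimax expected excess risk over instances with $f_i\in\mathcal F$, $\kappa_i\ge\kappa$, and contamination as in Section 2.2. The infimum is over all adaptive algorithms with $n$ samples per client, including those that pool raw data.

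**Theorem 2 (lower bounds).** There are absolute constants $a,\kappa_0>0$ such that the following hold for $0\le\kappa\le\kappa_0$.

1. In the two-group model, $\mathfrak M\ge a\big[(N_\alpha n)^{-1/2}+\bar\epsilon^{\,2}\big]$.
2. In the Gaussian model with $\alpha_i=1/N$ and $\epsilon_i=\epsilon$, we have $\mathfrak M\ge a\big[(Nn)^{-1/2}+\Lambda(Nn,\epsilon,\kappa)\big]$.
3. In the setting of part 2, if $Q_i$ may depend on $\theta$, then $\mathfrak M\ge a\epsilon$ for every $n$.

### 4.3 Discussion

**Optimality.** Part 1 matches case (a) in the sample size, the weights, and the contamination levels. It also shows that responsiveness does not remove the floor under contribution dynamics. Part 2 matches Corollary 1 for $N\le n$. Part 3 shows that improving on a linear floor requires using the fact that $Q_i$ is fixed.

**Weak performativity.** We have $\Lambda(Nn,\epsilon,\kappa)\ge\Lambda(n,\epsilon,\kappa)/N$. For fixed $N$, the Gaussian model therefore has

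$$\mathfrak M\asymp n^{-1/2}+\Lambda(n,\epsilon,\kappa),$$

uniformly over $\epsilon\le\epsilon_{\max}$ and $\kappa\le\kappa_0$. For constant $\epsilon>0$, there are five regimes.

| $\kappa$ | below $n^{-1/2}$ | $n^{-1/2}$ to $n^{-3/8}$ | $n^{-3/8}$ to $n^{-1/4}$ | $n^{-1/4}$ to $n^{-1/6}$ | above $n^{-1/6}$ |
|---|---|---|---|---|---|
| $\mathfrak M$ | $1$ | $1/(n\kappa^2)$ | $n^{-1/4}$ | $1/(n\kappa^3)$ | $n^{-1/2}$ |

**Smoother responses.** In cases (b)–(d) with equal weights, suppose $f_i$ and $\mu$ have $\beta\ge2$ bounded derivatives. In step 4, use $\sum_{l=1}^{\beta-1}\gamma_lV(h/l)$ with $h=(Nm)^{-1/(2\beta)}$, and enlarge $K$ accordingly. Here the $\gamma_l$ solve $\sum_l\gamma_ll^{-r}=\mathbf 1\{r=0\}$ for $0\le r\le\beta-2$. By Taylor's theorem the bias is $O(h^{\beta-1})$, while the variance is still $O(1/(mh^2))$. The same proofs then give Theorem 1 with $(Nn)^{-(\beta-1)/\beta}$ in place of $(Nn)^{-1/2}$. In particular, for $\beta=3$ a responsive client in case (c) or (d) attains, under contamination, the squared gradient error $O(m^{-2/3})$ that Hamaguchi et al. (2026) obtain from clean data.

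## 5 Conclusion and Future Work

A fixed contaminating distribution need not prevent exact performative optimization, because the response of the clean data can identify its effect. We have given matching bounds both for this situation and for one in which a floor is unavoidable.

The results are theoretical and have several limitations. CalFL needs exploratory deployments and full participation. Its calibration step is a non-convex problem of fixed dimension, and we have not optimized how the constants or the computation depend on the dimension. The sharp dependence of the $\Lambda$ term on a growing number of clients remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $A_t=\mathbb E[\mathcal L(\theta^t)-\mathcal L(\theta^{\rm PO})]$. Applying Lemmas 3 and 4 conditionally on $\theta^t$ gives

$$A_{t+1}\le\big(1-\rho/(3L)\big)A_t+C\mathcal E(m_t).$$

In every case, $m\,r_i(m)^2$ is nondecreasing in $m$. Since $m_t\le n$,

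$$\mathcal E(m_t)\le\frac n{m_t}\mathcal E(n)\le\frac{2K\,\mathcal E(n)}{(1-\nu)\nu^{T-1-t}} .$$

Unroll the recursion and use $1-\rho/(3L)\le\nu^2$. The accumulated error is at most

$$C\sum_{t<T}\nu^{2(T-1-t)}\mathcal E(m_t)\le\frac{2CK}{(1-\nu)^2}\,\mathcal E(n).\qquad\square$$

### A.2 Proof of Lemma 1

Put $\omega_{jl}=(\phi_j+\phi_l)/2$, and define $\tilde\omega_{jl}$ likewise. We have

$$y_j-y_l=2\mathrm ic\,\sin\Big(\frac{\phi_j-\phi_l}2\Big)e^{\mathrm i\omega_{jl}}. \tag{6}$$

The chord $\tilde y_j-\tilde y_l$ satisfies the same identity and differs from $y_j-y_l$ by at most $2\delta$. Multiply both chords by $e^{-\mathrm i\tilde\omega_{jl}}$. The tilde chord becomes purely imaginary, so taking real parts gives

$$c\,\Big|\sin\frac{\phi_j-\phi_l}2\Big|\,\big|\sin(\omega_{jl}-\tilde\omega_{jl})\big|\le\delta .$$

Both arguments lie in $[-\pi/2,\pi/2]$, where $|\sin x|\ge2|x|/\pi$. Hence $|\omega_{jl}-\tilde\omega_{jl}|\le C\delta/|\phi_j-\phi_l|$.

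The identity $\phi_1=\omega_{12}+\omega_{13}-\omega_{23}$ and its permutations give the phase bound for $l=1,2,3$. Some $j\in\{1,2\}$ has $|\phi_0-\phi_j|\ge s/2$, and $\phi_0=2\omega_{0j}-\phi_j$ gives the bound for $l=0$.

Finally, take moduli in (6) with $(j,l)=(1,2)$. Using $\tilde c\le1$ and $s\le\pi/2$,

$$|c-\tilde c|\,\Big|\sin\frac{\phi_1-\phi_2}2\Big|\le\delta+\max_l|\phi_l-\tilde\phi_l|\le C\delta/s .$$

The sine is at least $s/\pi$ in absolute value. $\square$

### A.3 Proof of Lemma 2

We drop the client index.

**Finite differences.** The segment from $x_j^{-1}(s)$ to $x_j^1(s)$ lies within distance $s\Delta$ of $\theta$. So any map $v$ with an $M_v$-Lipschitz derivative satisfies

$$\big\|v(x_j^\sigma(s))-v(x_j^{\tilde\sigma}(s))-(\sigma-\tilde\sigma)s\,\partial_jv(\theta)\big\|\le|\sigma-\tilde\sigma|\,M_v\Delta s^2 . \tag{7}$$

Applying this to $y$, and using $\|\psi\|\le B$, gives

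$$\|\mathbb EV(h)-y'(\theta)\|\le Ch,\qquad\mathbb E\|V(h)-\mathbb EV(h)\|^2\le C/(mh^2). \tag{8}$$

Thus the pilot error $\zeta=\|\tilde V-y'(\theta)\|$ has $\mathbb E\zeta^2\le Cm^{-1/2}$.

Let $\delta=\max_{x\in X}\|\hat y(x)-y(x)\|$. Then $\mathbb E[\delta^2\mid\tilde V]\le C/m$. By (1), the true parameters are feasible in step 3 with objective value $\delta$. Therefore

$$\|\hat c\mu(\hat u_x)+\hat q-c\mu(f(x))-q\|\le2\delta\qquad(x\in X). \tag{9}$$

**Case (b).** The constraints give $|\hat c-c|\le\epsilon$. Every feasible triple $(c,q,u)$ satisfies $\|c\mu(u)+q-\mu(u)\|\le2B\epsilon$. By (4) and (9),

$$\|\hat u_\theta-f(\theta)\|\le(2\delta+4B\epsilon)/\lambda. \tag{10}$$

Squaring and taking expectations proves the claim.

**Case (c).** If $\kappa=0$, then $\Lambda\ge\epsilon^2$ and case (b) applies. Otherwise, take three probes whose parameters are pairwise at least $\kappa$ apart.

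By (5), for each of the three parameter differences $v$, at most $k-1$ frequencies have $|w\cdot v|<\lambda_0\kappa$. So at least $(4k-3)-3(k-1)=k$ frequencies separate all three phases by $\lambda_0\kappa$. For each of them, apply Lemma 1 to (9), with $\theta$ as the point indexed by $0$. Using (5) again, together with (10), we obtain

$$\|\hat u_\theta-f(\theta)\|\le C\min\{\delta+\epsilon,\ \delta/\kappa\},\qquad|\hat c-c|\le C\min\{\epsilon,\ \delta/\kappa^2\}. \tag{11}$$

The first quantity has second moment at most $C\big(1/m+\min\{\epsilon^2,1/(m\kappa^2)\}\big)$, as required.

Choose $j$ to maximize $\tau=\|\partial_jf(\theta)\|$. Since $\|f'(\theta)\|\le\sqrt d\,\tau$, it remains to bound $\tau|\hat c-c|$, and we may assume $\tau>0$. Put $a_1=(1-\epsilon_{\max})\lambda$ and $a_2=\sup_U\|\mu'\|$, so that $a_1\tau\le\|\partial_jy(\theta)\|\le a_2\tau$. Taking $M>0$, we fix

$$\lambda_1=\lambda_0/(4a_2M\Delta).$$

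*On the event $\zeta\le a_1\tau/2$.* Here $a_1\tau/2\le\|\tilde Ve_j\|\le2a_2\tau$. Since $\tau\le F$, it follows that $\tau/C\le s_j\le\lambda_0\tau/(2M\Delta)$.

By (5), some frequency has $|w\cdot\partial_jf(\theta)|\ge\lambda_0\tau$. By (7), the three phases $w\cdot f(x_j^\sigma(s_j))$ are pairwise separated by at least

$$s_j(\lambda_0\tau-M\Delta s_j)\ge\tau^2/C .$$

Lemma 1 then gives $|\hat c-c|\le C\delta/\tau^4$. Combine this with (11), using $\min\{A,A'\}\le A^{3/4}A'^{1/4}$:

$$\tau|\hat c-c|\le C\tau\,\min\{\epsilon,\delta/\kappa^2\}^{3/4}(\delta/\tau^4)^{1/4}=C\min\{\epsilon^{3/4}\delta^{1/4},\ \delta/\kappa^{3/2}\}.$$

By Jensen's inequality, this event contributes at most $C\min\{\epsilon^{3/2}m^{-1/4},1/(m\kappa^3)\}$ to the second moment.

*On the event $\zeta>a_1\tau/2$.* Here (11) gives $\tau|\hat c-c|\le C\zeta\min\{\epsilon,\delta/\kappa^2\}$. Conditioning on the pilot, the contribution to the second moment is at most $C$ times

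$$m^{-1/2}\min\{\epsilon^2,1/(m\kappa^4)\}.$$

If $\kappa\le m^{-1/2}$, this is at most $\epsilon^2$, which then equals the first term of $\Lambda$. If $\kappa>m^{-1/2}$, it is at most the second term of $\Lambda$.

**Case (d).** Take probes $x_1,x_2$ with $\|f(x_1)-f(x_2)\|\ge\kappa$. Subtracting the two instances of (9) cancels the offsets:

$$\big\|\hat c\big(\mu(\hat u_{x_1})-\mu(\hat u_{x_2})\big)-c\big(\mu(f(x_1))-\mu(f(x_2))\big)\big\|\le4\delta .$$

Lemma 5 gives $|\hat c-c|+\|\hat u_{x_1}-f(x_1)\|\le C\delta$. Then (9) at $x_1$ gives $\|\hat q-q\|\le C\delta$. Finally, (9) at $\theta$ and (4) give $\|\hat u_\theta-f(\theta)\|\le C\delta$. $\square$

### A.4 Proof of Lemma 3

Write $g_i=\hat a_i+V_i^\top\hat b_i$, with $\hat a_i=0$ and $\hat b_i=1$ in case (a). In that case $y_i(x)=c_i\mathcal L_i(x)+(1-c_i)\mathbb E_{Q_i}\ell(Z;x)$ has an $L$-Lipschitz gradient, so (8) still holds. In every case $\|\hat b_i\|\le C$, and $V_i$ is independent of $(\hat a_i,\hat b_i)$. Decompose

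$$g_i-\nabla\mathcal L_i=\big[\hat a_i+y_i'^\top\hat b_i-\nabla\mathcal L_i\big]+(\mathbb EV_i-y_i')^\top\hat b_i+(V_i-\mathbb EV_i)^\top\hat b_i .$$

The bracket has root mean square at most $Cr_i(m)$. In case (a), its norm is at most $2G\epsilon_i$. In the other cases the claim follows from (2) and Lemma 2, because $\nabla_\theta\Phi$ is Lipschitz, $b$ is Lipschitz by (4), and $\|y_i'\|\le C\|f_i'\|\le C$.

By (8), the second term has norm at most $Ch_i$. The third terms are centered and independent across clients. Minkowski's inequality therefore bounds the mean squared error of the weighted sum by

$$C\Big(\sum_i\alpha_ir_i(m)\Big)^2+C\Big(\sum_i\alpha_ih_i\Big)^2+C\sum_i\frac{\alpha_i^2}{mh_i^2}.$$

With our choice of $h_i$, each of the last two terms equals $CS^{3/2}m^{-1/2}=C(N_\alpha m)^{-1/2}$. $\square$

### A.5 Proof of Lemma 4

Let $e=g-\nabla\mathcal L(\theta)$. The step $v^+=\theta^+-\theta$ minimizes $\langle g,v\rangle+L\|v\|^2$ over $\Theta-\theta$. By smoothness and two applications of Young's inequality, every $v\in\Theta-\theta$ satisfies

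$$\mathcal L(\theta^+)-\mathcal L(\theta)\le\langle g,v^+\rangle+L\|v^+\|^2+\frac{\|e\|^2}{2L}\le\langle\nabla\mathcal L(\theta),v\rangle+\frac{3L}2\|v\|^2+\frac{\|e\|^2}L .$$

Take $v$ to be one third of the minimizer in (3). The first two terms on the right then equal one third of the minimum in (3), which proves the lemma. If the projection is inactive, the comparison holds for all $v\in\mathbb R^d$, and the usual PL inequality suffices. $\square$

### A.6 Proof of Theorem 2

**Reduction to two instances.** We use Le Cam's method. With $\bar f=\sum_i\alpha_if_i\in\mathcal F$,

$$\mathcal L'(\theta)=\theta-\bar f(\theta)-(1+\theta)\bar f'(\theta),\qquad\tfrac12\le\mathcal L''\le\tfrac32,\qquad\mathcal L'(-1)<0<\mathcal L'(1).$$

So the minimizer $\theta^*$ is interior, and the excess risk at $\theta$ is at least $(\theta-\theta^*)^2/4$. Consider a second instance, marked by tildes, such that

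$$n\sum_i\sup_\theta\mathrm{KL}\big(P_i(\theta)\,\|\,\tilde P_i(\theta)\big)\le\tfrac12 . \tag{12}$$

By the chain rule for KL and Pinsker's inequality, the two transcripts of any algorithm are within total variation $1/2$. On one of the instances, the output therefore misses the minimizer by at least $|\theta^*-\tilde\theta^*|/2$ with probability at least $1/4$. Since $|\theta^*-\tilde\theta^*|\ge\frac23|\tilde{\mathcal L}'(\theta^*)|$,

$$\mathfrak M\ge\tilde{\mathcal L}'(\theta^*)^2/144 . \tag{13}$$

**Building blocks.** Let $R(\theta)=64(\theta-\frac14)_+^3$, which equals $1,8,27$ at the probes. With $\kappa_0=10^{-4}$, the function $\kappa_0R$ and its first two derivatives are bounded by $1/32$.

Fix a smooth $H$ supported in $[-\frac14,\frac14]$, with $H(0)=0$, $H'(0)=H_1>0$, and $|H|,|H'|,|H''|\le1/32$. For $0<h\le1$, put $H^h(\theta)=h^2H(\theta/h)$.

All response maps below lie in $\mathcal F$ and have responsiveness at least $\kappa$. When every $f_i=\kappa R$, the minimizer is $\theta^*=0$.

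**Sampling term.** Use clean data with $f_i=\kappa R$ and $\tilde f_i=\kappa R+H^{h_i}$, where $h_i=\alpha_i^{1/3}(nS)^{-1/4}$. In both models, the KL divergence is at most five times the squared difference of the means. Since $n\sum_ih_i^4=1$, condition (12) holds. Moreover,

$$|\tilde{\mathcal L}'(0)|=H_1\sum_i\alpha_ih_i=H_1(N_\alpha n)^{-1/4}.$$

By (13), $\mathfrak M\gtrsim(N_\alpha n)^{-1/2}$.

**Two-group floor.** Take $f_i=\kappa R$, $\tilde f_i=\kappa R+\epsilon_i/32$, and $c_i=\tilde c_i=1-\epsilon_i$. Let $Q_i$ put mass $c_i/32$ on $\frac12$, and let $\tilde Q_i$ put none there. Then $P_i(\theta)=\tilde P_i(\theta)$ for all $\theta$, while $|\tilde{\mathcal L}'(0)|=\bar\epsilon/32$. Together with the sampling term, this proves part 1.

In the rest of the proof all clients are identical, and we may assume $\epsilon>0$. Let $\varphi_u$ be the density of $\mathcal N(u,1)$, and define a norm by $\|v\|_*^2=\sup_{|u|\le1}\int v^2/\varphi_u$. A Gaussian integral shows that $\|\partial_u^2\varphi_u\|_*\le C$ for $|u|\le1$. If $\tilde P\ge\varphi_u/2$ for such a $u$, then

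$$\mathrm{KL}(P\|\tilde P)\le\chi^2(P\|\tilde P)\le2\|P-\tilde P\|_*^2 .$$

Let $a_0\le1/32$ be a sufficiently small absolute constant.

**Unknown offset.** Take $f=\kappa R$, $\tilde f=f+\delta$, and $c=\tilde c=1-\epsilon/2$, where

$$\delta=a_0\min\{\epsilon,1/(\kappa\sqrt{Nn})\}.$$

Since $c\int\max(\varphi_0,\varphi_\delta)\le c(1+\delta)\le1$, there is a probability density $\pi\ge c\max(\varphi_0,\varphi_\delta)$. Set $Q=(\pi-c\varphi_0)/(1-c)$ and $\tilde Q=(\pi-c\varphi_\delta)/(1-c)$. Neither depends on $\theta$. Writing $f=f(\theta)$,

$$P(\theta)-\tilde P(\theta)=c\big[(\varphi_f-\varphi_0)-(\varphi_{f+\delta}-\varphi_\delta)\big].$$

This second difference has norm at most $C|f|\delta\le C\kappa\delta$, so (12) holds. Since $|\tilde{\mathcal L}'(0)|=\delta$, we obtain the first term of $\Lambda(Nn,\epsilon,\kappa)$.

**Unknown gain.** Fix $s\in[\kappa,\kappa_0]$ with $s>0$, and now let

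$$\delta=a_0\min\{\epsilon,1/(s^2\sqrt{Nn})\}.$$

The first instance is clean, with $f=sR+H^{\sqrt s}$, so that $|f|\le28s$. The second has $\tilde f=f/(1-\delta)$, $\tilde c=1-\delta$, and $\tilde Q=\varphi_0$. Then

$$\tilde P(\theta)-P(\theta)=\Gamma(1-\delta)-\Gamma(1),\qquad\Gamma(c)=c\,(\varphi_{f/c}-\varphi_0).$$

With $u=f/c$, we have $\Gamma'(c)=\varphi_u-\varphi_0-u\,\partial_u\varphi_u$. By Taylor's theorem, its norm is at most $Cu^2$. Hence $\|\tilde P-P\|_*\le C\delta s^2$, and (12) holds.

Since $|\mathcal L'(0)|=H_1\sqrt s$, we have $|\theta^*|\ge\frac23H_1\sqrt s$. Since $\mathcal L'(\theta^*)=0$, we have $\tilde{\mathcal L}'(\theta^*)=\theta^*-\theta^*/(1-\delta)$. By (13),

$$\mathfrak M\gtrsim s\,\min\{\epsilon^2,1/(Nns^4)\}.$$

Let $s_*=(Nn\epsilon^2)^{-1/4}$. The second term of $\Lambda(Nn,\epsilon,\kappa)$ equals $1/(Nn\max\{\kappa,s_*\}^3)$. If $s_*\le\kappa_0$, the choice $s=\max\{\kappa,s_*\}$ gives this term. Otherwise the term is at most $1/(Nn\kappa_0^3)$, which the sampling term absorbs. This proves part 2.

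**Contamination that depends on the model.** Take $f=\kappa R$, $\tilde f=\kappa R+H^{\sqrt\epsilon}$, and $c=\tilde c=1-\epsilon/2$. The two means differ by at most $\epsilon/32$. So for each $\theta$ there is a probability density $\pi_\theta\ge c\max(\varphi_{f(\theta)},\varphi_{\tilde f(\theta)})$, and both instances can be contaminated to produce exactly $\pi_\theta$. Since $|\tilde{\mathcal L}'(0)|=H_1\sqrt\epsilon$, part 3 follows from (13). $\square$

### A.7 Additional Lemma and Its Proof

**Lemma 5.** For a strongly identifiable family and $\kappa>0$, there are a bounded finite-dimensional statistic $\psi$ and $\lambda>0$ such that $\mu$ is $C^2$, (4) holds, and

$$\big\|c(\mu(u_1)-\mu(u_2))-\tilde c(\mu(\tilde u_1)-\mu(\tilde u_2))\big\|\ge\lambda\|(c,u_1,u_2)-(\tilde c,\tilde u_1,\tilde u_2)\|$$

whenever both triples lie in $[1-\epsilon_{\max},1]\times U^2$ and $\|u_1-u_2\|\ge\kappa$.

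*Proof.* Consider two maps $\Gamma$ into $L^1$, each with a compact convex domain $\mathcal K$ and a compact subset $\mathcal K_0$:

- $\Gamma(u)=p_u$, with $\mathcal K_0=\mathcal K=U$;
- $\Gamma(c,u_1,u_2)=c(p_{u_1}-p_{u_2})$, with $\mathcal K=[1-\epsilon_{\max},1]\times U^2$ and $\mathcal K_0$ the subset where $\|u_1-u_2\|\ge\kappa$.

For both maps, linear independence implies that if $x\in\mathcal K_0$, then $\Gamma'(x)$ is injective and $\Gamma(\tilde x)\ne\Gamma(x)$ for all $\tilde x\in\mathcal K\setminus\{x\}$.

Let $\mathcal S\subset L^1$ consist of the elements

$$\frac{\Gamma(\tilde x)-\Gamma(x)}{\|\tilde x-x\|}\quad\text{and}\quad\Gamma'(x)v\qquad(x\in\mathcal K_0,\ \tilde x\in\mathcal K\setminus\{x\},\ \|v\|=1)$$

for both maps. Then $0\notin\mathcal S$. The set $\mathcal S$ is also compact. Indeed, along a subsequence the points and the directions converge. The limit is of the first type if the two limit points differ, and of the second type otherwise, because $\Gamma$ is $C^1$.

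Let $2\lambda=\min_{g\in\mathcal S}\|g\|_1>0$. Choose a finite $\lambda$-net $g_1,\dots,g_p$ in $\mathcal S$, and set $\psi_l=\operatorname{sign}g_l$. Every $g\in\mathcal S$ has an index $l$ with

$$\int\psi_l\,g\ge\|g_l\|_1-\|g-g_l\|_1\ge\lambda .$$

This gives all the stated inequalities. Finally, $\mu$ is $C^2$ because it is a bounded linear image of $u\mapsto p_u$. $\square$
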